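\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\cc}{\mathbf{c}}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}

\title{A telescoping proof of the Kang--Moon error estimate\\ for ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kang and Moon estimated the uniform error with which a ReLU network of a prescribed architecture approximates a $C^1$ function on the unit cube. We give a short, self-contained proof of their theorem. It rests on one telescoping sum, which turns overlapping bump functions into an exact partition of unity in a single layer. The term of their estimate that depends on the depth disappears, and three hidden layers suffice in every dimension.
\end{abstract}

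\section{Introduction}

By the universal approximation theorem, a sufficiently wide neural network comes arbitrarily close to any continuous function on a cube \cite{cybenko,hornik}. An error estimate tells how large the network has to be. The usual way to obtain one is to average samples of the function against a partition of unity, and most of the work goes into making a ReLU network compute that partition.

There are several ways to do this work or to avoid it. Yarotsky \cite{yar17} and Schmidt-Hieber \cite{sh} use products of one-dimensional bumps, for which they build deep networks that multiply approximately. Yarotsky \cite{yar18} and Hong and Kratsios \cite{hk} triangulate the cube, derive formulas for the nodal basis functions, and evaluate these exactly by nested minima or maxima. Beck, Jentzen and Kuckuck \cite{bjk} take a maximum of cones placed at the sample points, with a depth that grows with the number of samples. Lu, Shen, Yang and Zhang \cite{lsyz} approximate away from the cell boundaries and then repair the error there by medians of shifted copies.

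Motivated by networks with local connections, Kang and Moon \cite[Theorem 2]{km} stated the error bound
\begin{equation}\label{eq:km}
\|f\|_\infty\,3^n2^{-m}(2k+1)+\frac{n}{2k}\max_{1\le j\le n}\|\partial_{x_j}f\|_\infty
\end{equation}
for an explicit architecture in dimension $n\ge2$, where $m$ governs the depth and $k$ the width. Their proof combines an interpolation estimate, obtained by induction on $n$, with the multiplication network of \cite{sh}. The closest later result is \cite[Theorem 4.1]{hk}. By means of the Kuhn triangulation, it attains the second term of \eqref{eq:km} alone, with at most $\lceil\log_2n\rceil+4$ hidden layers of width at most $8n(k+1)^n$.

Thus it is already known that the first term can be avoided. What this note offers is a simpler argument:
\begin{itemize}
\item The theorem of Kang and Moon is proved for their exact architecture, using only the mean value theorem and a telescoping sum. There is no multiplication network, triangulation, network for minima or maxima, or induction on the dimension.
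\item The approximant is given by one formula for all $n$, and it can be computed with three hidden layers.
\item The same function can be computed with local connections within the architecture of \cite{km}.
\end{itemize}

The ingredients have precedents. A textbook construction of partitions of unity takes successive differences of the products $(1-b_1)\cdots(1-b_r)$, where the $b_r$ are bumps \cite[Theorem 2.13]{rudin}. We replace this product by the positive part of $1-b_1-\cdots-b_r$, which is a single ReLU node. Lee and Ye \cite[Section 3.2]{ly} use such a node to detect a union of polytopes, and Monico \cite{monico} uses saturated sums in a qualitative proof of universality for three sigmoidal hidden layers.

\subsection{Notations}

We write $\sigma(u)=\max\{u,0\}$, $|\xx|_1=\sum_j|x_j|$ and $\|f\|_\infty=\max_{[0,1]^n}|f|$. As in \cite{km}, for $\mathbf n=(n_0,\dots,n_{L+1})$ the class $\mathcal F(L,\mathbf n)$ consists of the functions
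$$
W_{L+1}\circ\sigma\circ W_L\circ\cdots\circ\sigma\circ W_1,
$$
where the $W_i:\RR^{n_{i-1}}\to\RR^{n_i}$ are arbitrary affine maps and $\sigma$ acts on each coordinate. A network can be \emph{enlarged} without changing its function: we may add nodes with zero weights and, since $\sigma\circ\sigma=\sigma$, we may repeat a hidden layer.

Given an integer $k\ge1$, put $N=(k+1)^n$ and $\rho=n/(2k)$. Cut $[0,1]^n$ into $N$ closed cubes of side $1/(k+1)$, and list their centers lexicographically as $\cc_1,\dots,\cc_N$. Set $t_0=1$ and, for $1\le r\le N$,
\begin{equation}\label{eq:def}
b_r(\xx)=(k+1)\,\sigma\Bigl(1-\frac{|\xx-\cc_r|_1}{\rho}\Bigr),
\qquad
t_r=\sigma(1-b_1-\cdots-b_r).
\end{equation}

\section{Main Results}

\begin{thm}\label{thm:error}
Let $f\in C^1(\RR^n)$ and $M=\max_j\|\partial_{x_j}f\|_\infty$. The function
$$
f_k=\sum_{r=1}^Nf(\cc_r)\,(t_{r-1}-t_r)
$$
satisfies $\|f-f_k\|_\infty\le Mn/(2k)$.
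\end{thm}

The proof is one paragraph and is given in Appendix \ref{sec:app}.

\begin{thm}\label{thm:main}
Let $f\in C^1(\RR^n)$ and $m,k\in\mathbb N$. If $n\ge2$, let $L=(m+5)\lceil\log_2n\rceil+3$ and
$$
\mathbf n=\bigl(n,\,3n(2k+1),\,n(2k+1),\,6n(2k+1)^n,\dots,6n(2k+1)^n,\,(2k+1)^n,\,1\bigr).
$$
If $n=1$, let $L=2$ and $\mathbf n=(1,3(2k+1),2k+1,1)$. In both cases $f_k\in\mathcal F(L,\mathbf n)$, and
\begin{equation}\label{eq:main}
\sup_{\xx\in[0,1]^n}|f(\xx)-f_k(\xx)|\le\frac{n}{2k}\max_{1\le j\le n}\|\partial_{x_j}f\|_\infty .
\end{equation}
\end{thm}

This contains \cite[Theorem 2]{km}. The architectures are the same. The bound is the same for $n=1$, and for $n\ge2$ it is \eqref{eq:km} without its first term. The hypothesis $\operatorname{supp}f\subset[0,1]^n$ made there is not needed. In \cite{km} the symbol $\lceil x\rceil$ means $\lfloor x\rfloor+1$, and our proof is valid under either reading.

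Removing the first term also bypasses a step in \cite[Section 3.2]{km} that would need further justification. There, $(2k+1)^n$ multiplication errors are added, but only the factor $2k+1$ appears in the resulting bound.

The next two remarks are supplements, and the proofs of the theorems do not use them.

\begin{rmk}[Smaller networks]
The node counts in Section \ref{sec:proof} allow $k+1$ in place of $2k+1$ throughout $\mathbf n$, which gives the refinement in \cite[Remark 3]{km}. Moreover, the second hidden layer in \eqref{eq:net} below is a linear function of the first, so it can be omitted. Hence, in every dimension,
$$
f_k\in\mathcal F\bigl(3,(n,\,2n(k+1),\,(k+1)^n,\,(k+1)^n,\,1)\bigr).
$$
\end{rmk}

\begin{rmk}[Local connections]
The class $\mathcal F(L,\mathbf n)$ places no condition on the connections, but the network built in \cite{km} is locally connected, and ours can be wired locally too. Let $e_r$ be the sum of those $b_s$ with $s<r$ and $|\cc_s-\cc_r|_1<2\rho$. Then
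\begin{equation}\label{eq:local}
t_{r-1}-t_r=\sigma(1-e_r)-\sigma(1-e_r-b_r).
\end{equation}
Indeed, both sides vanish where $b_r=0$, and where $b_r>0$ every omitted $b_s$ with $s<r$ vanishes by the triangle inequality.

For $n\ge2$, take the $2N$ terms on the right of \eqref{eq:local} as the fourth hidden layer in \eqref{eq:net}, and their $N$ nonnegative differences as a fifth. This fits the architecture because $L\ge5$. For $n=1$, take these terms as the second hidden layer. One of them is the constant $\sigma(1-e_1)=1$, so $2k+1$ nodes suffice.

Since $2\rho\le 2n/(k+1)$, the sum $e_r$ involves only centers fewer than $2n$ grid steps from $\cc_r$. The map $(b_r)\mapsto(e_r)$ is a convolution on the grid with zero padding, and each hidden node has at most $(4n)^n$ inputs for $n\ge2$, and at most six for $n=1$. This bound grows faster with $n$ than the one for the network of \cite{km}, but it is likewise independent of $k$ and $m$.
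\end{rmk}

\section{Proof}\label{sec:proof}

Estimate \eqref{eq:main} is Theorem \ref{thm:error}, so we have to show that $f_k\in\mathcal F(L,\mathbf n)$. By definition, $f_k$ is an affine function of $t_1,\dots,t_N$, and each $t_r$ is $\sigma$ of an affine function of $b_1,\dots,b_N$. It remains to compute the $b_r$.

\subsection{1-dimensional input}

With $u_r=(x-c_r)/\rho$ we have
$$
b_r(x)=(k+1)\bigl(\sigma(u_r+1)-2\sigma(u_r)+\sigma(u_r-1)\bigr).
$$
Take these $3(k+1)$ ReLU terms as the first hidden layer and $t_1,\dots,t_{k+1}$ as the second. Enlarging this network gives $f_k\in\mathcal F(2,(1,3(2k+1),2k+1,1))$.

\subsection{General-dimensional input}

Each coordinate of each center is one of the numbers $a_i=(i+\frac12)/(k+1)$, $0\le i\le k$. Consider the chain
\begin{equation}\label{eq:net}
\xx\ \mapsto\
\underbrace{\bigl(\sigma(\pm(x_j-a_i))\bigr)_{i,j,\pm}}_{2n(k+1)\text{ nodes}}
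\ \mapsto\
\underbrace{\bigl(|x_j-a_i|\bigr)_{i,j}}_{n(k+1)\text{ nodes}}
\ \mapsto\
\underbrace{(b_r)_{r}}_{N\text{ nodes}}
\ \mapsto\
\underbrace{(t_r)_{r}}_{N\text{ nodes}}
\ \mapsto\ f_k .
\end{equation}
By \eqref{eq:def} and the identity $|u|=\sigma(\sigma(u)+\sigma(-u))$, each of the first four arrows is an affine map followed by $\sigma$. The last arrow is affine. Since $L\ge4$, we can repeat the last hidden layer $L-4$ times. Every hidden layer is then no wider than $\mathbf n$ prescribes, so adding nodes with zero weights gives $f_k\in\mathcal F(L,\mathbf n)$. \qed

\appendix
\section{Proof of Theorem \ref{thm:error}}\label{sec:app}

Fix $\xx\in[0,1]^n$. The center $\cc_s$ of a small cube containing $\xx$ satisfies $|\xx-\cc_s|_1\le\frac{n}{2(k+1)}=\frac{k}{k+1}\rho$, so $b_s(\xx)\ge1$. As all the $b_r$ are nonnegative,
$$
1=t_0(\xx)\ge t_1(\xx)\ge\cdots\ge t_N(\xx)=0 .
$$
Thus the numbers $w_r=t_{r-1}(\xx)-t_r(\xx)$ are nonnegative and sum to $1$. If $w_r\ne0$, then $b_r(\xx)\ne0$, so $|\xx-\cc_r|_1<\rho$, and the mean value theorem gives $|f(\xx)-f(\cc_r)|\le M\rho$. Therefore
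$$
|f(\xx)-f_k(\xx)|\le\sum_{r=1}^Nw_r\,|f(\xx)-f(\cc_r)|\le M\rho=\frac{Mn}{2k}.
$$
This proves Theorem \ref{thm:error}. \qed

\end{document}
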